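# A Simpler Confidence-Set Proof for (Multinomial) Logistic Bandits via Laplace Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Yun and Jun [AISTATS'24] proved that a sublevel set of the logistic loss, with a radius logarithmic in time, contains the unknown parameter at every round with high probability. We give a short, self-contained proof of their theorem, with a smaller radius. We integrate the likelihood ratio against $e^{-\lambda\|\theta\|}$. Ville's inequality bounds this integral from above, and the Lipschitz property of the loss bounds it from below by a multiple of its own initial value. Comparing the two bounds proves the theorem. The argument needs no online learner, PAC-Bayes inequality, shrunken ball, Taylor expansion, convexity or case distinction.

**The Plan.** Section 1 recalls the setting and the known proofs. Section 2 contains the whole new proof. Section 3 compares it with earlier arguments, and Section 4 extends it to other models.

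## 1. Logistic Bandits 101

### Motivation

Logistic bandits describe sequential decisions with binary feedback, such as whether a user clicks on a recommendation. An optimistic algorithm for this problem relies on a confidence set for the unknown parameter. The set must be valid at all rounds at once, even though the actions depend on earlier rewards.

### Problem Setting

Write $\|\cdot\|$ for the Euclidean norm, $\mathbb B^d(S)$ for the closed ball of radius $S$ about the origin of $\mathbb R^d$, and $\mu(z):=(1+e^{-z})^{-1}$.

At round $t\ge1$, the learner picks an arm $x_t\in\mathcal X_t$ by an arbitrary adaptive policy and observes $r_t\in\{0,1\}$. With $\mathcal F_t:=\sigma(x_1,r_1,\dots,x_{t-1},r_{t-1},x_t)$, the model is

$$
\mathbb P[r_t=1\mid\mathcal F_t]=\mu(\langle x_t,\theta_\star\rangle)
$$

for a fixed, unknown $\theta_\star\in\mathbb R^d$.

**Assumption 1.** $\mathcal X_t\subseteq\mathbb B^d(1)$ for every $t$.

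**Assumption 2.** $\theta_\star\in\mathbb B^d(S)$ for a known $S>0$.

The logistic loss, the cumulative loss and the constrained maximum likelihood estimator (MLE) are

$$
\ell_s(\theta):=-r_s\log\mu(\langle x_s,\theta\rangle)-(1-r_s)\log\bigl(1-\mu(\langle x_s,\theta\rangle)\bigr),
$$

$$
\mathcal L_t(\theta):=\sum_{s=1}^{t-1}\ell_s(\theta),\qquad \widehat\theta_t\in\operatorname*{argmin}_{\theta\in\mathbb B^d(S)}\mathcal L_t(\theta).
$$

In particular, $\mathcal L_1=0$.

### The Known Proofs

Theorem 1 of [Lee et al., AISTATS'24] states that, for $\delta\in(0,1)$,

$$
\mathbb P\bigl[\forall t\ge1,\ \theta_\star\in C_t(\delta)\bigr]\ge1-\delta, \tag{1}
$$

where

$$
C_t(\delta):=\bigl\{\theta\in\mathbb B^d(S):\mathcal L_t(\theta)-\mathcal L_t(\widehat\theta_t)\le\beta_t(\delta)^2\bigr\},
$$

$$
\beta_t(\delta)^2:=10d\log\Bigl(\frac{St}{4d}+e\Bigr)+2\bigl((e-2)+S\bigr)\log\frac1\delta .
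$$

The original proof combines the online regret bound of [Foster et al., COLT'18] with a Freedman-type inequality and self-concordance.

The simplest earlier proof we know is by the same authors [Lee et al., NeurIPS'24]. It averages the likelihood ratio over the uniform distribution on the ball. It then localizes this average to a shrunken copy of the ball near $\widehat\theta_t$, whose size is tuned at each round.

*Can the localization be removed altogether?* It can. We keep the classical mixture martingale [Robbins, 1970] and choose a weight for which the Lipschitz bound can be integrated over the whole space.

## 2. Confidence Set via Laplace Mixing

### Main Theorem

> **Theorem 1.** Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge1$,
> $$
> \mathcal L_t(\theta_\star)-\mathcal L_t(\widehat\theta_t)\le\gamma_t(\delta):=d+d\log\Bigl(1+\frac{S(t-1)}{d}\Bigr)+\log\frac1\delta .
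> $$
> Moreover, $\gamma_t(\delta)\le\beta_t(\delta)^2$ for all $d,S,t,\delta$. Hence (1) holds.

### Proof Sketch of Theorem 1

Fix $\lambda>0$. The proof concerns a single quantity,

$$
M_t:=\int_{\mathbb R^d}\exp\bigl(\mathcal L_t(\theta_\star)-\mathcal L_t(\theta)-\lambda\|\theta\|\bigr)\,d\theta .
$$

Its initial value $M_1=\int e^{-\lambda\|\theta\|}\,d\theta$ is a finite positive constant, which we never need to compute.

1. $M_t$ is a mixture of likelihood ratios, so it is unlikely ever to exceed $M_1/\delta$.
2. Its exponent is Lipschitz, so a large integrand at any one point forces $M_t/M_1$ to be large.

The only probabilistic tool is the following classical inequality.

**Ville's inequality** [Ville, 1939]. *If $(M_t)_{t\ge1}$ is a nonnegative martingale with deterministic $M_1>0$, then $\mathbb P[\forall t\ge1,\ M_t\le M_1/\delta]\ge1-\delta$.*

Indeed, let $\tau$ be the first $t$ with $M_t>M_1/\delta$. Then $M_1=\mathbb E[M_{\tau\wedge T}]\ge(M_1/\delta)\,\mathbb P[\tau\le T]$ for every $T$.

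### Proof of Theorem 1

**1. Upper bounding $M_t$.** Fix $\theta$, and put $p=\mu(\langle x_t,\theta\rangle)$ and $p_\star=\mu(\langle x_t,\theta_\star\rangle)$. Then

$$
\mathbb E\bigl[e^{\ell_t(\theta_\star)-\ell_t(\theta)}\mid\mathcal F_t\bigr]=p_\star\frac{p}{p_\star}+(1-p_\star)\frac{1-p}{1-p_\star}=1 .
$$

By Tonelli's theorem, $(M_t)$ is a nonnegative martingale for $(\mathcal F_t)$. So, with probability at least $1-\delta$,

$$
M_t\le M_1/\delta\qquad\text{for all }t\ge1. \tag{2}
$$

**2. Lower bounding $M_t$.** The gradient $\nabla\ell_s(\theta)=(\mu(\langle x_s,\theta\rangle)-r_s)x_s$ has norm at most $1$. Hence $\mathcal L_t+\lambda\|\cdot\|$ is $(\lambda+t-1)$-Lipschitz on $\mathbb R^d$. For every $v\in\mathbb R^d$, it follows that

$$
\begin{aligned}
M_t&\ge e^{\mathcal L_t(\theta_\star)-\mathcal L_t(v)-\lambda\|v\|}\int_{\mathbb R^d}e^{-(\lambda+t-1)\|\theta-v\|}\,d\theta\\
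&=e^{\mathcal L_t(\theta_\star)-\mathcal L_t(v)-\lambda\|v\|}\Bigl(\frac{\lambda}{\lambda+t-1}\Bigr)^{d}M_1,
\end{aligned}\tag{3}
$$

where the equality is the substitution $\theta=v+\frac{\lambda}{\lambda+t-1}u$.

**Combining the two bounds.** On the event (2), cancel $M_1$ in (3) and take logarithms. For all $t\ge1$ and all $v\in\mathbb R^d$,

$$
\mathcal L_t(\theta_\star)-\mathcal L_t(v)\le\lambda\|v\|+d\log\Bigl(1+\frac{t-1}{\lambda}\Bigr)+\log\frac1\delta . \tag{4}
$$

With $\lambda=d/S$ and $v=\widehat\theta_t$, we have $\lambda\|v\|\le d$, so the right side is at most $\gamma_t(\delta)$.

To compare the constants, let $a=St/(4d)$. Since $e(1+4a)\le e^3+3e^2a\le(e+a)^3$ and $1\le2(e-2)$,

$$
\gamma_t(\delta)\le3d\log(e+a)+\log\frac1\delta\le\beta_t(\delta)^2 .
$$

As $\theta_\star\in\mathbb B^d(S)$, this gives (1). $\qquad\blacksquare$

**Remark.** Inequality (3) holds for every data sequence and every $v$, and the event (2) does not involve $v$. The data-dependent choice $v=\widehat\theta_t$ therefore needs no union bound.

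## 3. Related Work: From Mixtures to Confidence Sets

**Mixture martingales.** Step 1 is the method of mixtures [Ville, 1939; Robbins, 1970], and we claim no novelty for it. It is also the starting point of [Lee et al., NeurIPS'24]. General accounts of the method, including its relation to online regret, are given by [Kirschner et al., arXiv'25] and [Clerico et al., arXiv'25]. Proofs of this type differ in how they bound the mixture from below, and our simplification lies in that step.

| Proof | Ingredients besides Ville's inequality |
|---|---|
| Lee et al., AISTATS'24 | Loss decomposition; an online regret theorem; Freedman's inequality; KL–Bregman identity; self-concordance |
| Lee et al., NeurIPS'24 | Mixture; Lipschitz bound; Donsker–Varadhan formula; inclusion, volume and diameter of a shrunken ball; truncated tuning at each round |
| Gaussian weight | Mixture; Hessian bound; second-order expansion; Gaussian integral; determinant–trace inequality |
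| **Section 2** | **Mixture; Lipschitz bound; one substitution** |

**Uniform weights.** The closest earlier result is Theorem 3.1 of [Lee et al., NeurIPS'24], which already removed the factor $S$ in front of $\log(1/\delta)$. Its localization goes back to [Blum & Kalai, 1999] and also underlies the regret bound of [Foster et al., COLT'18].

The Donsker–Varadhan formula can be dropped from that proof by simply restricting the integral, so the fair comparison is with this streamlined version. It still has to:

1. introduce the set $(1-c_t)\widehat\theta_t+c_t\mathbb B^d(S)$;
2. use convexity to place this set inside the support of the weight;
3. compute its relative volume $c_t^d$;
4. bound the variation of the loss on it by $2SL_tc_t$, where $L_t$ is a Lipschitz constant of $\mathcal L_t$;
5. balance the two costs subject to $c_t\le1$, which gives $c_t=\min\{1,d/(2SL_t)\}$ and two regimes.

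Display (3) replaces all five steps. Our weight has no boundary, and it has the same shape as the Lipschitz lower bound on the likelihood. The two decay rates add, and the scale $\lambda/(\lambda+t-1)$ appears without being chosen.

The shorter argument does not enlarge the confidence set. With the same Lipschitz bound $L_t=t-1$, the uniform weight gives the threshold

$$
d\log\max\Bigl\{e,\frac{2eS(t-1)}{d}\Bigr\}+\log\frac1\delta ,
$$

which is at least $\gamma_t(\delta)$ when $S(t-1)\ge d$. When $S(t-1)<d$, both sets are the whole ball, because each $\ell_s$ varies on it by at most $\log(1+e^S)-\log(1+e^{-S})=S$.

**Gaussian weights.** Following [Kakade & Ng, NeurIPS'04], one may instead use the weight $e^{-\lambda\|\theta\|^2/2}$ and the bound $\nabla^2\mathcal L_t\preceq\frac14\sum_{s<t}x_sx_s^\top$. With $\lambda=d/S^2$, the steps in the table lead to the threshold

$$
\frac d2+\frac d2\log\Bigl(1+\frac{S^2(t-1)}{4d^2}\Bigr)+\log\frac1\delta .
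$$

This is sharper than $\gamma_t(\delta)$, but it needs second-order information and a matrix computation.

The matrix computation cannot be avoided just by using $\nabla^2\mathcal L_t\preceq\frac{t-1}4I$. That shortcut gives

$$
\frac{\lambda S^2}2+\frac d2\log\Bigl(1+\frac{t-1}{4\lambda}\Bigr)+\log\frac1\delta ,
$$

which does not imply (1). At $S=d$ and $t=2$, it is $\Omega(d\log d)$ for every $\lambda$, as one sees by treating $\lambda\ge d^{-1/2}$ and $\lambda<d^{-1/2}$ separately. In contrast, $\beta_2(\delta)^2=O(d)$ for fixed $\delta$.

**Fixed horizons and fixed designs.** [Wu et al., arXiv'22] obtain related log-loss regret bounds from covers and volume estimates at a scale set by the horizon. [Chardon et al., arXiv'26] obtain a threshold free of $S$ for a fixed design and sample size. Statement (1) requires both adaptive arms and validity at all times.

**Laplace weights.** The density proportional to $e^{-\lambda\|\theta\|}$ is standard in differential privacy, where the triangle inequality likewise controls its translates [Chaudhuri & Monteleoni, NeurIPS'08; Hardt & Talwar, STOC'10]. Its $\ell_1$ version is used as a sparsity prior for exponential weights [Dalalyan et al., 2018]. We are not aware of an earlier use of it to prove (1).

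## 4. Extensions

### Unknown Norm Bound

The proof of (4) does not use Assumption 2. So, for any fixed $\lambda>0$ and any $\theta_\star\in\mathbb R^d$, with probability at least $1-\delta$ the convex sets

$$
\Bigl\{\theta\in\mathbb R^d:\ \mathcal L_t(\theta)\le\min_{v\in\mathbb R^d}\bigl(\mathcal L_t(v)+\lambda\|v\|\bigr)+d\log\Bigl(1+\frac{t-1}\lambda\Bigr)+\log\frac1\delta\Bigr\}
$$

contain $\theta_\star$ for all $t$. This agrees with a suggestion in [Lee et al., NeurIPS'24] that priors of full support should handle regularized estimators.

### Lipschitz Log-Likelihoods

Let $\Theta\subseteq\mathbb R^D$ be closed and convex. Let $p(r\mid x,\theta)$, for $\theta\in\Theta$, be a jointly measurable family of positive probability densities with respect to a $\sigma$-finite measure. Suppose that, given $\mathcal F_t$, the reward $r_t$ has density $p(\cdot\mid x_t,\theta_\star)$ for some $\theta_\star\in\Theta$. Set $\ell_s(\theta):=-\log p(r_s\mid x_s,\theta)$ and $\mathcal L_t:=\sum_{s<t}\ell_s$.

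> **Theorem 2.** Suppose $\mathcal L_t$ is $L_t$-Lipschitz on $\Theta$, where $L_t<\infty$ may depend on the data. Fix $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge1$ and all $v\in\Theta$,
> $$
> \mathcal L_t(\theta_\star)-\mathcal L_t(v)\le\lambda\|v\|+D\log\Bigl(1+\frac{L_t}\lambda\Bigr)+\log\frac1\delta .
> $$

*Proof.* Extend the model to $\mathbb R^D$ by $p(\cdot\mid x,\theta):=p(\cdot\mid x,\Pi\theta)$, where $\Pi$ is the Euclidean projection onto $\Theta$. Each one-step likelihood ratio has conditional mean one, so (2) holds. Since $\Pi$ is $1$-Lipschitz, the extended $\mathcal L_t$ is $L_t$-Lipschitz on $\mathbb R^D$. Thus (3) holds with $L_t$ and $D$ in place of $t-1$ and $d$. Combine the two bounds as before. $\blacksquare$

### Multinomial Logistic Loss

Suppose there are $K+1$ outcomes, encoded as $r_s\in\{0,e_1,\dots,e_K\}\subset\mathbb R^K$. Under the parameter $W\in\mathbb R^{K\times d}$, outcome $e_k$ has probability $\boldsymbol\mu_k(Wx_s)$, where $\boldsymbol\mu_k(z):=e^{z_k}/(1+\sum_{j=1}^Ke^{z_j})$. Assume $\|x_s\|\le1$ and $\|W_\star\|_F\le S$, and let $\widehat W_t$ be the MLE over this Frobenius ball.

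> **Corollary 3.** With probability at least $1-\delta$, for all $t\ge1$,
> $$
> \mathcal L_t(W_\star)-\mathcal L_t(\widehat W_t)\le Kd+Kd\log\Bigl(1+\frac{\sqrt2\,S(t-1)}{Kd}\Bigr)+\log\frac1\delta .
> $$

*Proof.* We have $\nabla\ell_s(W)=(\boldsymbol\mu(Wx_s)-r_s)x_s^\top$. Both $\boldsymbol\mu(Wx_s)$ and $r_s$ have nonnegative entries and norm at most $1$, so $\|\nabla\ell_s(W)\|_F\le\sqrt2$. Apply Theorem 2 with $D=Kd$, $L_t=\sqrt2\,(t-1)$, $\lambda=Kd/S$ and $v=\widehat W_t$. $\blacksquare$

## 5. Conclusion and Future Works

**Conclusion.** The confidence-set theorem of [Lee et al., AISTATS'24] follows, for all values of its parameters, from an upper and a lower bound on one integral. The same argument covers multinomial outcomes and other Lipschitz log-likelihoods.

**Future Works.** We have not revisited the regret analysis of their algorithm OFULog+, which can invoke (1) exactly as before. It would be interesting to know whether the passage from the confidence set to the bandit regret admits a similar simplification.

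## References

### Logistic Bandits and Confidence Sequences

- E. Clerico, H. Flynn, W. Kotłowski, and G. Neu. Confidence Sequences for Generalized Linear Models via Regret Analysis. arXiv:2504.16555, 2025.
- J. Kirschner, A. Krause, M. Meziu, and M. Mutný. Confidence Estimation via Sequential Likelihood Mixing. arXiv:2502.14689, 2025.
- J. Lee, S.-Y. Yun, and K.-S. Jun. Improved Regret Bounds of (Multinomial) Logistic Bandits via Regret-to-Confidence-Set Conversion. In *AISTATS 2024*. arXiv:2310.18554.
- J. Lee, S.-Y. Yun, and K.-S. Jun. A Unified Confidence Sequence for Generalized Linear Models, with Applications to Bandits. In *NeurIPS 2024*. arXiv:2407.13977.
- H. Robbins. Statistical Methods Related to the Law of the Iterated Logarithm. *The Annals of Mathematical Statistics*, 41(5):1397–1409, 1970.
- J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

### Related Work

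- A. Blum and A. Kalai. Universal Portfolios With and Without Transaction Costs. *Machine Learning*, 35(3):193–205, 1999.
- H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond Modern Asymptotics for Log-Likelihood Ratios in Logistic Regression. arXiv:2608.02507, 2026.
- K. Chaudhuri and C. Monteleoni. Privacy-Preserving Logistic Regression. In *NeurIPS 2008*.
- A. S. Dalalyan, E. Grappin, and Q. Paris. On the Exponentially Weighted Aggregate with the Laplace Prior. *The Annals of Statistics*, 46(5):2452–2478, 2018.
- D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic Regression: The Importance of Being Improper. In *COLT 2018*.
- M. Hardt and K. Talwar. On the Geometry of Differential Privacy. In *STOC 2010*.
- S. M. Kakade and A. Y. Ng. Online Bounds for Bayesian Algorithms. In *NeurIPS 2004*.
- C. Wu, M. Heidari, A. Grama, and W. Szpankowski. Precise Regret Bounds for Log-loss via a Truncated Bayesian Algorithm. arXiv:2205.03728, 2022.
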